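# LIMITS OF SINGULAR ADDITIVE MODELS FOR FORECASTING A CURVE

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the singular additive model of Park, Chen, Tao and Müller (2018) when the predictor and response are adjacent segments of one process. If the process is strictly stationary with a continuous-time ARMA (CARMA) covariance, the model's independence assumptions force it to be Gaussian. This needs only second moments and a single pair of segments. The additive functions are then linear and, for distinct singular values, the rate $n^{-2/5}$ improves to $n^{-1/2}$. Without stationarity, $n^{-2/5}$ is a minimax lower bound even when the covariance is known. In the stationary CARMA case we also give an explicit lower bound for the error of every forecast based on the singular components. As the observed segment grows, some linear functional of the future loses at least half of its predictable variance in the limit. The constant one half is sharp for every rank.

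*Key words and phrases:* CARMA process, characterization of Gaussian processes, cross-covariance operator, functional data analysis, lower bound, singular decomposition.

## 1. Introduction

Suppose that $n$ independent copies of a random curve $Z$ on $J=[-S,T]$ are available. For a new curve one sees the past $X=Z|_{[-S,0]}$ and wants to forecast the future $Y=Z|_{[0,T]}$. This is the first example that Park, Chen, Tao and Müller (2018) give for their singular additive model (SAM).

The model starts from a cross-covariance of finite rank, $\operatorname{cov}\{X(s),Y(t)\}=\sum_{j=1}^M\sigma_j\phi_j(s)\psi_j(t)$, with $\sigma_j>0$ and orthonormal singular functions $\phi_j$ and $\psi_j$. Projecting on these functions gives

$$X=\mu_X+\sum_{j=1}^M\zeta_j\phi_j+\nu_X,\qquad Y=\mu_Y+\sum_{k=1}^M\xi_k\psi_k+\nu_Y. \tag{1.1}$$

The model assumes that

$$\nu_X\text{ is independent of }Y,\qquad \nu_Y\text{ is independent of }X, \tag{1.2}$$

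and, with $\zeta=(\zeta_1,\dots,\zeta_M)$, that

$$E(\xi_k\mid\zeta)=f_{k0}+\sum_{j=1}^Mf_{kj}(\zeta_j). \tag{1.3}$$

The main theorem of Park et al. gives the rate $n^{-2/5}$ for smooth backfitting estimators of the $f_{kj}$. Their target is $E(Y\mid\zeta)$, which replaces $E(Y\mid X)$ on the ground that $\nu_X$ is unrelated to the response.

One may hope to improve this result by a faster rate, or by a guarantee for the actual forecast $E(Y\mid X)$. We answer both questions for strictly stationary processes with CARMA covariance, the standard stationary class with finite rank.

The rate can be improved, because (1.2) leaves no room for nonlinearity. We show that it forces $Z$ to be Gaussian. The optimal rate for distinct singular values is then $n^{-1/2}$. This follows from a more general structure theorem, which also covers certain nonstationary processes when (1.2) holds at every cut point.

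The guarantee for $E(Y\mid X)$ cannot be had. Let $V(t)$ be the error variance of the best forecast at horizon $t$ from the infinite past, and let $\Lambda$ be the sum of the decay rates of the covariance. For every measurable $F$, we prove that

$$E\{Y(t)-F(\zeta)\}^2\ \ge\ V(t)+\frac{V'(t)}{4\,(\sqrt\Lambda+4M/\sqrt S)^2}. \tag{1.4}$$

The error of $E\{Y(t)\mid X\}$ tends to $V(t)$ as $S\to\infty$, whereas the last term in (1.4) tends to $V'(t)/(4\Lambda)$. The constant $4$ in this limit is sharp.

Section 2 describes earlier work and Section 3 the setting. The results are stated in Section 4, with examples in Section 5 and a discussion in Section 6. All proofs are in the Supplementary Materials below.

## 2. Gaussian Characterizations and Curve Prediction

Functional singular components are due to Yang, Müller and Stadtmüller (2011). Additive regression on them was developed by Zhang and Wang (2016) and Park et al. (2018), and extended to general Hilbert spaces by Jeon and Van Bever (2022). These papers study estimation of the components and of regressions on them. Our forecast bounds concern all functions of the $M$ components, so for Gaussian CARMA data they apply to every such fitting method.

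The structure theorem is related to the Darmois–Skitovich theorem (Kagan, Linnik and Rao (1973)) and to results on time-reversible linear processes (Weiss (1975); Chan, Ho and Tong (2006)). Those results start from a linear representation in independent variables. We assume no such representation and no Markov property. Deducing moments from independence before using cumulants follows Lancaster (1960), and our first-passage argument is modeled on Hoffmann-Jørgensen (1974). The new step shows that each cumulant of order at least three has a single analytic expression across all orderings of its arguments.

For the forecast bounds, the closest work is Kneip and Liebl (2020). They observed that optimal reconstruction of a curve must reproduce its last observed value, which an integral operator generally cannot do. Integral operators can nevertheless approximate the optimal linear forecast arbitrarily well. We show that singular components leave a gap, and we bound it sharply. In finite dimensions, the effect of the predictor covariance on directions obtained from a cross-covariance is familiar from partial least squares (Helland (1990)).

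We use the predictor space of Akaike (1975) in its Hardy space form (Lindquist and Picci (1985)). We also use a classical extremal identity for exponential sums (Borwein and Erdélyi (1995)). The idea of transferring it to a finite interval by exponential damping is found in Erdélyi (2016).

## 3. Singular Components of Past and Future

Throughout, $Z$ is measurable and mean-square continuous on $J$, and $M\ge1$. For $-S<\tau<T$, we say that $\mathrm R(\tau)$ holds if the segments $Z|_{[-S,\tau]}$ and $Z|_{[\tau,T]}$ have a cross-covariance of finite rank and satisfy (1.2). Thus SAM assumes $\mathrm R(0)$.

We consider covariances of the form

$$\operatorname{cov}\{Z(s),Z(t)\}=\sum_{j=1}^Mu_j(s)v_j(t),\qquad s\le t, \tag{3.1}$$

where each of the families $(u_j)$ and $(v_j)$ is linearly independent and real analytic on $J$. Let $\mathcal U$ and $\mathcal V$ be their spans, and put

$$\mathcal E=\mathcal U\cap\mathcal V.$$

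At every cut, the singular functions of the past span the restriction of $\mathcal U$, and those of the future span the restriction of $\mathcal V$. Brownian motion, the Brownian bridge and integrated Brownian motion satisfy (3.1) with $\mathcal E=\{0\}$.

A CARMA covariance is one of the form

$$\operatorname{cov}\{Z(s),Z(t)\}=\int_0^\infty w(x)\,w(x+|t-s|)\,dx,\qquad \int_0^\infty e^{-zx}w(x)\,dx=\frac{p(z)}{q(z)}. \tag{3.2}$$

Here $p$ and $q$ are coprime real polynomials, $q(z)=\prod_{j=1}^M(z+\lambda_j)$ with $\operatorname{Re}\lambda_j>0$, and $p$ has degree less than $M$ and no zero with positive real part. Every nonzero integrable rational spectral density can be factored in this way. The covariance is autoregressive if $p$ is constant. We write

$$\Lambda=\sum_{j=1}^M\lambda_j,\qquad V(t)=\int_0^tw(x)^2\,dx .$$

Section A.1 shows that (3.2) implies (3.1) with $\mathcal E=\{0\}$.

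## 4. Theoretical Results

### 4.1. Structure of the process

We use the following conditions.

(C1) $Z$ is strictly stationary on $J$, and $\mathrm R(0)$ holds with rank $M$.

(C2) The covariance satisfies (3.1), and $\mathrm R(\tau)$ holds for every $\tau\in(-S,T)$.

(C3) Condition (C1) holds, and the covariance satisfies (3.2).

Stationarity on $J$ means that finite-dimensional laws are invariant under shifts that stay within $J$. Condition (C1) implies (3.1), so $\mathcal E$ is defined in all three cases. Condition (C2) says that the model may be used whenever a forecast is requested. None of the conditions involves additivity.

**Theorem 1.** *Assume* (C1) *or* (C2).

(i) *If $\mathcal E=\{0\}$, then $Z$ is Gaussian. In particular,* (C3) *implies that $Z$ is Gaussian.*

(ii) *If $\mathcal E$ has basis $\chi_1,\dots,\chi_d$ and $E\exp(c\|Z\|_{L^2})<\infty$ for some $c>0$, then $Z=G+\sum_{i=1}^dA_i\chi_i$, where $G$ is a Gaussian process independent of $(A_1,\dots,A_d)$.*

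For example, a square integrable stationary CARMA process driven by a Lévy process with jumps violates (1.2) for every $S$ and $T$. So does the stationary Cox–Ingersoll–Ross diffusion, which has exponential covariance and gamma marginals. The proof is in Sections A.1–A.3.

### 4.2. Estimation of the additive functions

As in Park et al., fix a product $I=I_1\times\dots\times I_M$ of nondegenerate compact intervals and impose $E\{f_{kj}(\zeta_j)\mid\zeta\in I\}=0$. The matrix $\Sigma=\operatorname{cov}(\zeta)$ is nonsingular because $\operatorname{cov}(\zeta,\xi)$ is. In the Gaussian case, (1.3) holds with

$$f_{kj}(x)=\sigma_k(\Sigma^{-1})_{kj}\{x-m_j(\Sigma)\}, \tag{4.1}$$

where $m(\Sigma)$ is the mean of $N(0,\Sigma)$ conditioned on $I$. Define $\hat f_{kj}$ by inserting the sample singular values and the sample covariance matrix of the estimated components. Signs of estimated and true singular functions are aligned, as usual.

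**Corollary 1.** *Assume* (C1) *or* (C2), *that $\mathcal E=\{0\}$, and that $\sigma_1>\dots>\sigma_M$. Then*

$$\sup_{x\in I_j}|\hat f_{kj}(x)-f_{kj}(x)|=O_p(n^{-1/2}).$$

*The order $n^{-1/2}$ is a minimax lower bound already for stationary Gaussian Ornstein–Uhlenbeck processes with $S=T$.*

### 4.3. Lower bounds for the forecast error

Limits in $S$ are taken with $p$, $q$ and $T$ fixed, and with (C3) holding for each $S$.

**Theorem 2.** *Assume* (C3).

(i) *Inequality* (1.4) *holds for all $S,T>0$, all $t\in[0,T]$ and all measurable $F$.*

(ii) *The mean squared error of $E\{Y(t)\mid X\}$ tends to $V(t)$ as $S\to\infty$. It equals $V(t)$ for every $S$ if $p$ is constant.*

(iii) *For fixed $S$, consider any forecast that is a function of the training sample and of the first $M$ estimated singular components of a new curve. Its mean squared error at $t$, conditional on the training sample, is at least the right side of* (1.4) *minus $o_p(1)$.*

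Integrating (i) and (ii) over $t$ gives

$$\liminf_{S\to\infty}E\|E(Y\mid X)-E(Y\mid\zeta)\|^2\ \ge\ \frac{V(T)}{4\Lambda}. \tag{4.2}$$

Hence the SAM forecast is inconsistent for $E(Y\mid X)$ for all large $S$, and for every $S$ in the autoregressive case.

To measure the loss in relative terms, consider

$$\frac{\operatorname{var}E(\langle b,Y\rangle\mid\zeta)}{\operatorname{var}E(\langle b,Y\rangle\mid X)},\qquad 0\ne b\in\operatorname{span}(\psi_1,\dots,\psi_M).$$

This is the share of the predictable variance of $\langle b,Y\rangle$ that the singular components retain. It is a ratio of positive definite quadratic forms. Let $e_1(S)\ge\dots\ge e_M(S)$ be the generalized eigenvalues, so that $e_M(S)$ is the smallest share.

**Theorem 3.** *Under* (C3), *the limits $e_j=\lim_{S\to\infty}e_j(S)$ exist and satisfy*

$$e_M\ \le\ \frac12\ \le\ \frac1M\sum_{j=1}^Me_j. \tag{4.3}$$

*The second inequality is an equality if $p$ is constant. For every $M$, the supremum of $e_M$ over the covariances* (3.2) *is $1/2$, and the constant $4$ in* (4.2) *cannot be decreased.*

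Thus, for an autoregressive covariance of any order, the limiting average share is exactly one half.

The factor two arises as follows. Written as integrals against the innovations, optimal forecasts from the infinite past have kernels that solve $q(D)g=0$, where $D=d/dx$. The singular components apply the filter $w$ a second time. Their limiting kernels solve $q(D)^2g=0$ and vanish at the origin. Passing from $q$ to $q^2$ exactly doubles the squared norm of evaluation at the origin. The proofs are in Sections A.5 and A.6.

## 5. Examples

The random effect in Theorem 1(ii) does occur. Let $Z=G+A$, where $G$ is a stationary Gaussian Ornstein–Uhlenbeck process with rate $\lambda$ and $A$ is any independent variable with finite positive variance. Then $\mathcal U=\operatorname{span}(1,e^{\lambda s})$ and $\mathcal V=\operatorname{span}(1,e^{-\lambda t})$. At each cut, the remainders are linear functions of $G$ that are uncorrelated with the opposite segment of $G$. Hence (C1) and (C2) hold.

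For $G$ alone, $\phi_1(s)$ is proportional to $e^{\lambda s}$ and the optimal forecast is a multiple of $G(0)$. With $y=2\lambda S$,

$$e_1(S)=\frac{(\int_0^Se^{-2\lambda s}ds)^2}{2\int_0^Sse^{-2\lambda s}ds}=\frac{(1-e^{-y})^2}{2\{1-(1+y)e^{-y}\}}. \tag{5.1}$$

This is about $0.63$ for $\lambda S=1$ and $0.53$ for $\lambda S=2$, so the limit is approached quickly.

The smallest share can be close to zero. Take $q(z)=(z+1)(z+\lambda)$ and $p=\lambda$. As $\lambda\to\infty$, the convolution of $w$ with $\lambda e^{-\lambda x}$ tends to $e^{-x}$ in $L^2$. The description of the $e_j$ in Section A.6 gives $e_1\to1$, and Theorem 3 gives $e_2=1-e_1\to0$.

Without stationarity, finitely many cuts do not suffice for Theorem 1, and one cut does not suffice for Corollary 1.

**Proposition 1.** *Consider processes with the Brownian covariance $\min(s,t)+S$, so that $M=1$, and take $I=[-1,1]$.*

(i) *For each finite set of cuts containing $0$, there is such a process that satisfies $\mathrm R(\tau)$ at these cuts and has nonlinear $f_{11}$.*

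(ii) *There are a constant $c>0$ and, for all large $n$, two such laws $P_0,P_1$ satisfying $\mathrm R(0)$, for which every estimator obeys*

$$\max_{i=0,1}P_i^n\{|\hat f(0)-f_{11}(0)|\ge cn^{-2/5}\}\ge c .$$

*Uniformly in $n$, each moment of $\|Z\|$ is bounded, $f_{11}''$ is bounded on $I$, and the density of $\zeta$ is bounded away from zero and infinity on $I$.*

## 6. Discussion

The loss in Theorems 2 and 3 is not caused by reducing the past to $M$ numbers, since the $M$ variables $E(\xi_k\mid X)$ determine $E(Y\mid X)$. It is caused by discarding $\nu_X$. Although independent of $Y$, this remainder is correlated with the noise in $\zeta$ and can be used to remove it.

Our results concern adjacent segments of one process and an exactly finite rank. They do not restrict regressions between different processes, such as the protein profiles analyzed by Park et al. We do not know whether the exponential moment in Theorem 1(ii) can be dropped.

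## Supplementary Materials

We center $Z$. Test functions are bounded and measurable on $J$, and $Z(a)=\int aZ$. We write $a\perp\mathcal U$ if $\int au=0$ for all $u\in\mathcal U$. By analyticity, restriction to a nondegenerate interval is one-to-one on $\mathcal U$ and on $\mathcal V$. For a real polynomial $Q$ with zeros in the open left half-plane, $K(Q)\subset L^2(0,\infty)$ denotes the space of real solutions of $Q(D)g=0$.

### A.1. Covariances and neighboring cuts

Put $L_\tau=[\tau-S,\tau]\cap J$ and $R_\tau=[\tau,\tau+T]\cap J$.

**Lemma 1.** *Condition* (C1) *implies* (3.1). *Under* (C1) *or* (C2), *let $\tau\in(-S,T)$, let $a$ be supported in $L_\tau$, and let $b$ be supported in $R_\tau$. If $a\perp\mathcal U$ or $b\perp\mathcal V$, then $Z(a)$ and $Z(b)$ are independent.*

*Proof.* Under (C2) this follows directly from $\mathrm R(\tau)$.

Assume (C1), and let $\gamma$ be the autocovariance. We use the standard argument for Levi-Civita's functional equation. Choose $b_k\in C_c^\infty(0,T)$ with $\sigma_j\langle\psi_j,b_k\rangle=\delta_{jk}$. Then

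$$\phi_k(s)=\int\gamma(t-s)b_k(t)\,dt,\qquad \phi_k'(s)=\int\gamma(t-s)b_k'(t)\,dt .$$

So the span of the $\phi_j$ is invariant under differentiation, and the same holds for the $\psi_j$. Both spans therefore extend to translation invariant spaces of exponential polynomials.

The analytic function $\sum_j\sigma_j\phi_j(s)\psi_j(t)$ is annihilated by $\partial_s+\partial_t$ on a rectangle, hence everywhere. It thus equals $\gamma(t-s)$ whenever $0\le t-s\le S+T$, which proves (3.1).

Finally, shift $a$ and $b$ by $-\tau$. This preserves the joint law and the orthogonality conditions, and $\mathrm R(0)$ applies. ∎

The conditions in Lemma 1 are linear. By the Cramér–Wold device, $\{Z(a):a\perp\mathcal U\}$ is therefore independent of the whole family $\{Z(b)\}$, with supports as in the lemma. The same holds with the sides exchanged.

Now suppose that (3.2) holds, and write $w_t=w(t+\cdot)$. As $t$ ranges over an interval, the $w_t$ span the same space as the derivatives of $w$. This space is $K(q)$, because $p$ and $q$ are coprime.

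The operator $g\mapsto\int_0^\infty w(x)g(x+\cdot)\,dx$ on $K(q)$ commutes with translations and has the nonzero eigenvalues $p(\lambda_j)/q(\lambda_j)$. It maps $w$ to the autocovariance on $[0,\infty)$, whose translates therefore also span $K(q)$. Hence (3.1) holds with

$$\mathcal V=\ker q(D),\qquad\mathcal U=\ker q(-D). \tag{A.1}$$

These spaces intersect trivially, since $q(z)$ and $q(-z)$ have no common zero.

### A.2. Existence of moments

**Lemma 2.** *Assume* (C1) *or* (C2), *and $\mathcal E=\{0\}$. Then $\int_J|Z|$ has finite moments of all orders.*

*Proof.* It suffices to treat $N=\int_\alpha^\beta|Z|$ for $[\alpha,\beta]\subset J$ of length at most $\min(S,T)$. For $z\in L^1[\alpha,\beta]$ define

$$\ell_z(\tau)=\inf_{u\in\mathcal U}\int_\alpha^\tau|z-u|,\qquad r_z(\tau)=\inf_{v\in\mathcal V}\int_\tau^\beta|z-v| .$$

We claim that there is $c\in(0,1/3)$ with the following property. If $\int|z|=1$ and the points $s<t$ divide this integral into three equal parts, then

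$$\max\{\ell_z(t),r_z(s)\}>c. \tag{A.2}$$

Otherwise there are such $z_n,s_n,t_n$, together with $u^{(n)}\in\mathcal U$ and $v^{(n)}\in\mathcal V$, for which

$$\int_\alpha^{t_n}|z_n-u^{(n)}|\to0,\qquad\int_{s_n}^\beta|z_n-v^{(n)}|\to0 .$$

Pass to a subsequence with $s_n\to s$ and $t_n\to t$. Either $t>\alpha$ or $s<\beta$, and by symmetry we may assume the former. Then $u^{(n)}$ is bounded in the finite-dimensional space $\mathcal U$, and a subsequence converges uniformly to some $u$.

Since $\int_{s_n}^{t_n}|u^{(n)}|\to1/3$, we have $s<t$ and $u\ne0$. In particular $s<\beta$, so a further subsequence of $v^{(n)}$ converges to some $v\in\mathcal V$. Now $u=v$ on $(s,t)$, hence on $J$. This contradicts $\mathcal E=\{0\}$ and proves (A.2).

Fix $x>0$. By (A.2), the event $N>x/c$ implies the event

$$\Omega_x=\Big\{\ell_Z(\tau)>x\text{ and }\int_\tau^\beta|Z|>x\text{ for some }\tau\in(\alpha,\beta)\Big\}$$

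or its mirror image. The function $\ell_Z$ is nondecreasing and the integral is continuous in $\tau$. So $\Omega_x$ is the increasing union of the events obtained by restricting $\tau$ to finite dyadic grids.

On such a grid, let $\tau^*$ be the first point at which $\ell_Z>x$, if there is one. The event $\{\tau^*=\tau\}$ depends only on the residual of $Z|_{[\alpha,\tau]}$ after projection on $\mathcal U$. By Lemma 1 it is independent of $Z|_{[\tau,\beta]}$. Since $\ell_Z\le N$, the grid event has probability at most

$$\sum_\tau P(\tau^*=\tau)\,P\Big(\int_\tau^\beta|Z|>x\Big)\le P(N>x)^2 .$$

Treating the mirror image in the same way gives $P(N>x/c)\le2P(N>x)^2$.

Choose $x_0$ with $P(N>x_0)\le1/4$. By induction, $2P(N>x_0c^{-k})\le2^{-2^k}$ for all $k\ge0$, so all moments are finite. ∎

### A.3. Proof of Theorem 1

In both parts of the theorem, $\int_J|Z|$ now has all moments. By Fubini's theorem and the formula for cumulants in terms of moments, there is a symmetric $k_m\in L^1(J^m)$ with

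$$\operatorname{cum}\{Z(a_1),\dots,Z(a_m)\}=\int k_m(t_1,\dots,t_m)\prod_i a_i(t_i)\,dt .$$

Let $O_{j,\tau}$ be the interior of $L_\tau^j\times R_\tau^{m-j}$.

**Lemma 3.** *For $1\le j<m$ and $-S<\tau<T$, the function $k_m$ agrees almost everywhere on $O_{j,\tau}$ with some $F_{j,\tau}\in\mathcal U^{\otimes j}\otimes\mathcal V^{\otimes(m-j)}$.*

*Proof.* Put $r=m-j$. Let $a_1,\dots,a_j$ have compact supports in the interior of $L_\tau$. Let $b$ and $c$ have compact supports in the interior of $R_\tau$, with $c\perp\mathcal V$. Define

$$\Psi(g)=\operatorname{cum}\{Z(a_1),\dots,Z(a_j),Z(g),\dots,Z(g)\},$$

where $Z(g)$ appears $r$ times.

Choose cuts $\tau_1<\dots<\tau_{r+2}$ so close to $\tau$ that, for every $i$, the functions $a_1,\dots,a_j$ are supported in $L_{\tau_i}$, the functions $b,c$ are supported in $R_{\tau_i}$, and $[\tau_1,\tau_{r+2}]\subset L_{\tau_i}\cup R_{\tau_i}$.

For $1\le i\le r+1$, choose $d_i$ supported in $(\tau_i,\tau_{i+1})$ with $d_i-b\perp\mathcal V$. This is possible because restriction is one-to-one on $\mathcal V$. Put $d=\sum_id_i$ and $x_i=-1/(r+2-i)$.

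The function $b+x_i(d_i+\dots+d_{r+1})$ is supported in $R_{\tau_i}$ and orthogonal to $\mathcal V$. Both properties persist when $c$ is added. Mixed cumulants of independent families vanish, and $j\ge1$, so Lemma 1 gives

$$\Psi(b+c+x_id)=\Psi\{x_i(d_1+\dots+d_{i-1})\}=\Psi(b+x_id).$$

The polynomial $x\mapsto\Psi(b+c+xd)-\Psi(b+xd)$ thus has degree at most $r$ and $r+1$ distinct zeros. It vanishes at $x=0$, so $\Psi(b+c)=\Psi(b)$.

Replace $c$ by $\varepsilon c$, take the term linear in $\varepsilon$, and polarize in $b$. This shows that the cumulant vanishes whenever one of its $r$ right-hand test functions is orthogonal to $\mathcal V$. By the mirror argument, it vanishes whenever one of its $j$ left-hand test functions is orthogonal to $\mathcal U$.

The multilinear form therefore depends only on the inner products of its left-hand arguments with $\mathcal U$ and of its right-hand arguments with $\mathcal V$. This is the assertion. ∎

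**Lemma 4.** *For $m\ge3$, the function $k_m$ agrees almost everywhere with an element of $\mathcal E^{\otimes m}$.*

*Proof.* Let $\Delta=\{-S<t_1<\dots<t_m<T\}$. Every box $O_{j,\tau}$ meets $\Delta$. The boxes also cover $\Delta$: given a point of $\Delta$, choose $\tau$ different from all the $t_i$ in the nonempty interval

$$\big(\max(t_1,t_m-T),\ \min(t_m,t_1+S)\big).$$

If two boxes overlap, the corresponding analytic functions $F_{j,\tau}$ agree on an open set, hence on $J^m$. Since $\Delta$ is connected, all the $F_{j,\tau}$ equal one function $F$.

From $O_{1,0}$ and the symmetry of $k_m$, the function $F$ is symmetric in its last $m-1$ arguments. From $O_{m-1,0}$, it is symmetric in its first $m-1$ arguments. For $m\ge3$ these symmetries include all adjacent transpositions, so $F$ is fully symmetric.

Now $F$ lies in $\mathcal U$ as a function of its first argument and in $\mathcal V$ as a function of its last. By symmetry it lies in both as a function of each argument, so $F\in\mathcal E^{\otimes m}$. Finally, $k_m=F$ almost everywhere on $\Delta$, and by symmetry on $J^m$. ∎

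If $\mathcal E=\{0\}$, each $Z(a)$ has the moments of a normal law and is therefore normal. Mean-square continuity gives part (i).

For part (ii), put $\Phi(U)=E(e^{iU})\exp(EU^2/2)$ for centered $U\in L^2(P)$. If $c\perp\mathcal E$, Lemma 4 shows that $Z(a+c)$ and $Z(a)$ have the same cumulants of every order $m\ge3$. Their characteristic functions are analytic in a strip around the real axis, so $\Phi\{Z(a+c)\}=\Phi\{Z(a)\}$. By continuity,

$$\Phi\{Z(a)+H\}=\Phi\{Z(a)\},\qquad H\in\mathcal H, \tag{A.3}$$

where $\mathcal H$ is the closure of $\{Z(c):c\perp\mathcal E\}$ in $L^2(P)$.

Choose test functions $a_i$ with $\int a_i\chi_k=\delta_{ik}$. Let $A_i$ be $Z(a_i)$ minus its projection on $\mathcal H$. For $\theta\in\mathbb R^d$ and $H\in\mathcal H$, (A.3) gives $\Phi(\theta^\top A+H)=\Phi(\theta^\top A)$. Since $\theta^\top A$ and $H$ are uncorrelated, this reads

$$Ee^{i(\theta^\top A+H)}=Ee^{i\theta^\top A}\,e^{-EH^2/2}.$$

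So $\mathcal H$ is a Gaussian space independent of $A$. The process $G=Z-\sum_iA_i\chi_i$ satisfies $G(a)\in\mathcal H$ for every $a$, hence $G(t)\in\mathcal H$ for every $t$. ∎

### A.4. Proofs of Corollary 1 and Proposition 1

We use the two-point bound in the following form (Tsybakov (2009, Chapter 2)). If two sample distributions have bounded Kullback–Leibler divergence, then under one of them every estimator errs by at least half the distance between the two parameters, with probability bounded away from zero.

*Proof of Corollary 1.* By Theorem 1, $Z$ is Gaussian. The sample covariance and cross-covariance operators therefore have errors $O_p(n^{-1/2})$. So do the simple singular values and their singular functions (Hsing and Eubank (2015, Chapter 5)), and hence so does $\hat\Sigma$. The coefficients in (4.1) are smooth functions of $(\sigma_k,\Sigma)$, which gives the upper bound.

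For the lower bound, take the stationary solution of $dZ=-\lambda Z\,dt+dW$. When $S=T$, the slope $\sigma_1/\operatorname{var}(\zeta_1)$ equals (5.1), a nonconstant smooth function of $\lambda$. Choose $\lambda$ at which its derivative is nonzero, and compare $\lambda$ with $\lambda+n^{-1/2}$. The slopes differ by order $n^{-1/2}$. By Girsanov's formula and the normal initial laws, the divergence is $O(1/n)$ per curve. ∎

*Proof of Proposition 1.* (i) Let $W$ be Brownian motion started at time $-S$, so that $\phi_1(s)$ is proportional to $s+S$. Let $\tau_1\le0$ be the first cut, and let $B$ be the bridge of $W$ on $[-S,\tau_1]$, extended by zero. Put

$$\rho_0=\langle B,\phi_1\rangle,\qquad a^2=\operatorname{var}(\rho_0),\qquad g(s)=a^{-2}\operatorname{cov}\{B(s),\rho_0\}.$$

Then $W-\rho_0g$ is independent of $\rho_0$, and $\langle g,\phi_1\rangle=1$. Let $\rho=\pm a$ with equal probabilities, independently of $W$. The process $Z=W+(\rho-\rho_0)g$ has Brownian covariance.

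At a cut $\tau\ge\tau_1$, the past remainder is a function of $\rho$ and the bridge of $W$ on $[-S,\tau]$. The future remainder is a function of the increments of $W$ after $\tau$. Each is independent of the opposite segment, so $\mathrm R(\tau)$ holds.

We have $\zeta_1=\eta+\rho$, where $\eta=\langle W-B,\phi_1\rangle$ is independent of $\rho$. Also $E(\xi_1\mid\eta,\rho)=C\eta$ with $C=\sigma_1/\operatorname{var}(\eta)>0$. If $\pi$ is the density of $\eta$, then

$$E(\xi_1\mid\zeta_1=x)=C\Big\{x-a\,\frac{\pi(x-a)-\pi(x+a)}{\pi(x-a)+\pi(x+a)}\Big\}. \tag{A.4}$$

Since $\pi$ is normal, the fraction is $\tanh\{ax/\operatorname{var}(\eta)\}$, which is nonlinear.

(ii) Take $\tau_1=0$. Then $Z$ is built from three independent pieces: $Z(0)$, the modified bridge, and the future increments. Moreover, $\eta$ is a fixed multiple of $Z(0)$. We may give $\eta$ any density with the same first two moments, and the covariance, $\mathrm R(0)$ and (A.4) remain valid.

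Compare the normal density $\pi_0$ with

$$\pi_1(x)=\pi_0(x)+h^2L\{(x-a)/h\},\qquad h=n^{-1/5}.$$

Here $L$ is smooth and compactly supported, $L(0)\ne0$, and $\int x^kL(x)\,dx=0$ for $k=0,1,2$. For large $n$, $\pi_1$ is a positive density, and the stated uniform bounds follow from its form and (A.4).

The value of (A.4) at zero changes by order $h^2$. The centering constant changes by $O(h^3)$, since the regression function and the density of $\zeta_1$ change by $O(h^2)$ on a set of length $O(h)$. The divergence per curve is at most $\int(\pi_1-\pi_0)^2/\pi_0=O(h^5)$, so the two-point bound applies. ∎

### A.5. An inequality for exponential sums

Part (i) of the next lemma is classical. Norms are those of $L^2(0,\infty)$.

**Lemma 5.** *Let $Q(z)=\prod_{i=1}^d(z+\mu_i)$ be real, with $\operatorname{Re}\mu_i>0$, and put $A=\sum_i\mu_i$.*

(i) *The functional $g\mapsto g(0)$ on $K(Q)$ has squared norm $2A$.*

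(ii) *For $g\in K(Q)$ and $S>0$,*

$$g(0)^2\le\big(\sqrt{2A}+4d/\sqrt S\big)^2\int_0^Sg^2 .$$

*Proof.* For an orthonormal basis $(g_i)$ of $K(Q)$,

$$\sum_ig_i(0)^2=-2\sum_i\langle Dg_i,g_i\rangle=-2\operatorname{tr}D=2A .$$

This proves (i).

For (ii), let $\mu>0$ and $h(x)=e^{-\mu x}g(x)$. Its Laplace transform is $H=r/Q_\mu$, where $Q_\mu=Q(\cdot+\mu)$ and $r$ is real of degree less than $d$. By Plancherel's theorem,

$$\int_0^\infty xh(x)^2dx=\frac1{2\pi}\int\operatorname{Re}\Big(\frac{Q_\mu'}{Q_\mu}-\frac{r'}r\Big)(i\omega)\,|H(i\omega)|^2\,d\omega .$$

Replacing $r(z)$ by $r(-z)$ leaves $|H(i\omega)|$ unchanged and reverses the sign of $\operatorname{Re}(r'/r)(i\omega)$. Add the two identities. Both left sides are nonnegative, and $\operatorname{Re}(Q_\mu'/Q_\mu)(i\omega)\le d/\mu$, so

$$\int_0^\infty xh(x)^2dx\le(2d/\mu)\|h\|^2 .$$

Take $\mu=2d/(\eta S)$ with $0<\eta<1$. Markov's inequality gives $\int_0^Sg^2\ge\int_0^Sh^2\ge(1-\eta)\|h\|^2$. Applying (i) to $Q_\mu$ and writing $B=4d^2/S$, we obtain

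$$g(0)^2\le\frac{2A+B/\eta}{1-\eta}\int_0^Sg^2 .$$

For $\eta=\sqrt B/(\sqrt{2A+B}+\sqrt B)$, the factor equals $(\sqrt{2A+B}+\sqrt B)^2$. This is at most $(\sqrt{2A}+2\sqrt B)^2$. ∎

### A.6. Proofs of Theorems 2 and 3

By Theorem 1, we may take $Z(t)=\int_{-\infty}^tw(t-x)\,dW(x)$ for a two-sided Brownian motion $W$. For $g\in L^2(0,\infty)$ put $W(g)=\int_{-\infty}^0g(-x)\,dW(x)$. For $t\ge0$,

$$Z(t)=W(w_t)+\int_0^tw(t-x)\,dW(x).$$

The last term is independent of $X$ and has variance $V(t)$. By (A.1), the linear combinations of the singular components are

$$\int_0^Sa(s)Z(-s)\,ds=W\{w*(a1_{[0,S]})\},\qquad a\in K(q), \tag{A.5}$$

where $*$ denotes convolution on $[0,\infty)$. On $[0,S]$, the kernel in (A.5) equals $w*a$. This function vanishes at zero. It belongs to $K(q^2)$, since its Laplace transform is a proper fraction with denominator $q^2$.

*Proof of Theorem 2.* By normality, the best $F(\zeta)$ has the form (A.5). Its error is

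$$V(t)+\|w_t-w*(a1_{[0,S]})\|^2\ \ge\ V(t)+\int_0^S(w_t-w*a)^2 .$$

The function $w_t-w*a$ lies in $K(q^2)$ and takes the value $w(t)$ at zero. Lemma 5(ii), with $d=2M$ and $A=2\Lambda$, gives (1.4), because $V'(t)=w(t)^2$.

For (ii), extend $w$ by zero to negative arguments. The error of $E\{Y(t)\mid X\}$ is $V(t)$ plus the squared distance from $w_t$ to the closed span of $\{w(\cdot-s):0\le s\le S\}$. The function $p/q$ is outer. By the Beurling–Lax theorem, the right translates of $w$ therefore span a dense subspace of $L^2(0,\infty)$ (Dym and McKean (1976)). So the distance tends to zero.

If $p$ is constant, the mean-square derivatives $Z^{(k)}(0)=W(w^{(k)})$, $0\le k<M$, exist and are determined by $X$. Their kernels span $K(q)$, so the distance is zero for every $S$.

For (iii), condition on the training sample. The error is at least the Gaussian conditional variance of $Y(t)$ given $\langle X,\hat\phi_j\rangle$, $j\le M$. This depends only on the span of the $\hat\phi_j$, and it is continuous at the true span because $\Sigma$ is nonsingular. The estimated span converges in probability, since the sample cross-covariance is consistent and $\sigma_M>0$. ∎

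*Proof of Theorem 3.* Write $K=K(q)$. The map $b\mapsto\int_0^Tb(t)w_t\,dt$ is a bijection from the span of the $\psi_k$ onto $K$. If $g$ is the image of $b$, the preceding proof gives $\operatorname{var}E(\langle b,Y\rangle\mid X)\to\|g\|^2$.

The kernels in (A.5) converge in $L^2$ to $w*a$, and $w*K$ has dimension $M$. So the limits $e_j$ exist. They are the squared cosines of the principal angles between $K$ and $w*K$.

*The upper bound.* Let $g\in K$ represent evaluation at zero. By Lemma 5(i), $g(0)=\|g\|^2=2\Lambda$. Applying the same lemma to $q^2$ gives, for every $a\in K$,

$$\|g-w*a\|^2\ge\frac{g(0)^2}{4\Lambda}=\frac{\|g\|^2}2 .$$

Hence $e_M\le1/2$.

*The average.* Identify functions with their Laplace transforms in the Hardy space $H^2$ of the right half-plane. With $\theta(z)=q(-z)/q(z)$, we have

$$K^\perp=\theta H^2,\qquad K(q^2)=K\oplus\theta K .$$

Let $P$ be the projection on $K$. The isometry $\mathcal J$ of $K(q^2)$ given by $r(z)/q(z)^2\mapsto r(-z)/q(z)^2$ exchanges the two summands. Thus $\|g-Pg\|=\|P\mathcal Jg\|$ for $g\in K(q^2)$.

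For $a=r/q\in K$, put $\tilde a=r(-z)/q(z)$ and define the quadratic forms

$$\alpha(a)=\|P(w*a)\|^2,\qquad\beta(a)=\|w*a\|^2-\alpha(a),\qquad\tilde\alpha(a)=\alpha(\tilde a).$$

We have $\mathcal J(w*a)=\iota\cdot(w*\tilde a)$, where $\iota(z)=p(-z)/p(z)$ is inner. Multiplication by $\iota$ is an isometry that maps $\theta H^2$ into itself. Hence $\|P(\iota g)\|=\|P(\iota Pg)\|\le\|Pg\|$, and so $\beta\le\tilde\alpha$.

Writing the forms as matrices in a basis of $K$, we get

$$\sum_je_j=\operatorname{tr}\{\alpha(\alpha+\beta)^{-1}\}\ \ge\ \operatorname{tr}\{\alpha(\alpha+\tilde\alpha)^{-1}\}=\frac M2 .$$

The last equality holds because the involution $a\mapsto\tilde a$ exchanges $\alpha$ and $\tilde\alpha$, and the two resulting traces sum to $M$. If $p$ is constant, then $\iota=1$ and $\beta=\tilde\alpha$, which gives equality.

*Sharpness.* For $M=1$ and $w(x)=e^{-x}$, the two spaces are spanned by $e^{-x}$ and $xe^{-x}$. Their squared cosine is $1/2$. The limiting excess error at $t$ is $\|w_t\|^2/2=w(t)^2/4$, so (4.2) is an equality.

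For $M>1$, take

$$q(z)=(z+1)\prod_{j=1}^{M-1}(z+j\delta),\qquad p(z)=\prod_{j=1}^{M-1}(z+j\delta+\varepsilon),$$

with $0<\varepsilon<\delta<1/M$. Let $\varepsilon\to0$ first, so that $w\to w_*$ in $K$, where $w_*(x)=e^{-x}$.

The space $K$ is the sum of $\operatorname{span}(w_*)$ and $K_\delta=\operatorname{span}(e^{-j\delta x}:1\le j<M)$. The latter has an orthonormal basis $k_{j,\delta}(x)=\sqrt\delta\,k_j(\delta x)$ with fixed $k_j$. As $\delta\to0$, these functions tend weakly to zero, and $\|w_**k_{j,\delta}-k_{j,\delta}\|\to0$ by Plancherel's theorem.

The Gram matrices of the pair $(K,w_**K)$ therefore converge to those of an orthogonal sum of the pair for $M=1$ and a pair of identical spaces. Hence $e_M\to1/2$, and the integrated excess error tends to $\int_0^Te^{-2t}dt/4$. Since $\Lambda\to1$, this is also the limit of $V(T)/(4\Lambda)$. ∎
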